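# The Price of Collusion in Private Equilibrium Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint differential privacy hides a player's utility function even when all other players pool their recommendations. Under the pure form of this guarantee, some large games admit no private equilibrium with vanishing error. We ask what happens when at most $m$ of the $n$ players pool what they see.

For two-action games of sensitivity $1/n$ and any $\varepsilon\le 1$, we show that pure $\varepsilon$-privacy permits correlated equilibria with vanishing error if and only if $m=o(\varepsilon n)$. For $m\le\varepsilon n$, the optimal error lies between $(m/\varepsilon n)^{1/2}$ and $(m/\varepsilon n)^{1/10}$, up to constants. The upper bound comes from a computationally inefficient mechanism whose noise is correlated along the game's own feedback directions. It works even for $\varepsilon$ far below $n^{-1/2}$.

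For fixed $\varepsilon$, $\delta\le\varepsilon/10$ and $m\ge\ln n$, we determine the optimal error under $(\varepsilon,\delta)$-privacy up to a constant factor. It is $\sqrt{\min\{m,\ln(1/\delta)\}/n}$, and an efficient mechanism attains it. The lower bound builds a reconstruction attack into the payoffs, so that players who do not collude carry it out by best responding.

## 1 Introduction

Kearns, Pai, Roth and Ullman [KPRU] showed that a mediator can recommend an approximate correlated equilibrium of any large game while protecting each player's utility function. Their notion of protection, joint differential privacy, allows the adversary to see the recommendations of everyone but the target. They also observed that the additive privacy parameter $\delta$ is indispensable: when $\delta=0$, some games force constant error however many players there are [KPRU, Remark 12].

An adversary who sees nearly every recommendation is a strong one. Suppose a city's commuters get their routes from one service, and someone hoping to learn a rival's destination enrolls a fleet of phones. The fleet may contain one phone or ten thousand, but it is unlikely to contain most of the city. How does the achievable equilibrium error depend on the size of the fleet?

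For ordinary query release, small coalitions are easy to handle. Give each of $n$ analysts the answer to one query of sensitivity $1/n$, with independent Laplace noise of scale $m/\varepsilon n$. Any $m$ answers are then $\varepsilon$-private.

Equilibria differ because each recommendation must respond to the others. A target has a faint effect on many players, those players jointly affect many more, and the result eventually reaches the adversary's own recommendation. We show that this feedback has a real cost, raising the error from $m/\varepsilon n$ to at least its square root. We also show that the cost is only polynomial, because suitably correlated noise prevents the feedback from compounding.

### 1.1 Overview of Model and Results

A game is $\gamma$-sensitive if no player can move another's payoff by more than $\gamma$. A mechanism is $(\varepsilon,\delta,m)$-private if the recommendations of any $m$ players are $(\varepsilon,\delta)$-differentially private in the report of any other player. The case $m=n-1$ is joint differential privacy. Throughout, $\varepsilon\le1$. We prove three results.

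1. **Small privacy parameters** (Theorem 4). For two actions and $\gamma=1/n$, there is an $(\varepsilon,0,m)$-private mechanism with error $O((m/\varepsilon n)^{1/10})$. It allows arbitrary type spaces but is not computationally efficient.

2. **An efficient mechanism** (Theorem 5). For fixed $\varepsilon$, a fixed number of actions, $\gamma\ge1/n$ and $\delta\le1/e$, the error can be made $O\big(\gamma\sqrt{n\min\{m+\ln n,\ \ln(1/\delta)\}}\big)$.

3. **A lower bound** (Theorem 6). For $\gamma\ge1/n$ and $\delta\le\varepsilon/10$, some two-action game forces error
$$\Omega\Big(\min\Big\{1,\ \gamma\sqrt{n\min\{m,\ln(\varepsilon/\delta)\}/\varepsilon}\Big\}\Big).$$

At $\gamma=1/n$, the error bounds of [KPRU] scale as $1/(\varepsilon\sqrt n)$ and say nothing once $\varepsilon\le n^{-1/2}$. The first result gives polynomially small error against a single observer even at $\varepsilon=n^{-0.99}$. By group privacy, it hides any $g$ players from any $m$ others, with constant privacy loss and vanishing error, whenever $gm=o(n)$.

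The third result shows that the $1/\sqrt n$ barrier on accuracy persists with no collusion at all. For joint privacy with fixed $\varepsilon$ and $\delta\ge e^{-n}$, it improves the $\Omega(1/\sqrt{n\log n})$ bound of [KPRU] to the optimal $\Omega(\sqrt{\ln(1/\delta)/n})$.

We leave three questions open:

- the exact exponent when $\varepsilon\to0$;
- a gap of at most $\sqrt{\ln n}$ when $\varepsilon$ is fixed and $m<\ln n$;
- the extension of the first result to more than two actions.

### 1.2 Related Work and Discussion

**Large Games.** Our model and the use of noisy no-regret learning come from [KPRU] and its expanded version [KPRRU]. Rogers and Roth [RR] and Cummings et al. [CKRW] compute jointly private Nash equilibria of congestion and aggregative games. Kannan et al. [KMRR] introduced the case $m=1$, called marginal differential privacy, for exchange markets. The definition for general $m$ is the evident interpolation, and we claim no novelty for it. We know of no earlier bounds for general large games as a function of $m$.

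**Differential Privacy.** Our lower bound draws on reconstruction attacks [DN], packing arguments [HT], and De's nonlinear queries built from codes [De]. Bun, Ullman and Vadhan [BUV] combine reconstruction with a second attack, and Steinke and Ullman [SU] obtain the dependence on $\delta$ for marginals. Those attackers see every answer. Ours sees $m$ bits, so the decoding must be done by $\gamma$-sensitive payoffs. For this we use sparse superposition codes [JB].

Theorem 5 is the easy one of our three results. It combines a Gaussian version of the algorithm of [KPRU] with the folklore device of removing $\delta$ by mixing in a uniform output.

**Noisy Dynamics.** The first result borrows an idea from Hairer and Mattingly [HM], who cancel the unstable part of a perturbation by shifting the driving noise. It also uses the regularization of Lasry and Lions [LL]. The new difficulty is that our noise must be designed from the private game, and that design must itself be insensitive to each report.

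## 2 Model & Preliminaries

There are $n\ge2$ players, each with a set $A$ of $k$ actions. Player $i$ reports a utility function, or type, $u_i:A^n\to[0,1]$. It is *$\gamma$-sensitive* if changing the action of one other player changes its value by at most $\gamma$. A mechanism $\mathcal M$ maps a profile $u$ of such functions to a random profile of recommended actions. Throughout, $1\le m\le n-1$ and $0<\varepsilon\le1$.

**Definition 1 (Error).** A distribution on $A^n$ is an *$\alpha$-correlated equilibrium* ($\alpha$-CE) if
$$\mathbb E\,u_i(\phi(a_i),a_{-i})\le\mathbb E\,u_i(a)+\alpha$$
for all $i$ and all $\phi:A\to A$. It is an *$\alpha$-coarse correlated equilibrium* ($\alpha$-CCE) if this holds for constant $\phi$. A mechanism has *error* $\alpha$ if the law of $\mathcal M(u)$ is an $\alpha$-CE for every $u$.

The expectation includes all of the mechanism's randomness. A mechanism that samples from an $\alpha$-CE except with probability $\beta$, as in [KPR​U], has error at most $\alpha+\beta$. When $k=2$, the gain from exchanging the two actions is the sum of the gains from the two constant deviations. An $\alpha$-CCE is then a $2\alpha$-CE.

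**Definition 2 (Privacy Against Coalitions).** $\mathcal M$ is *$(\varepsilon,\delta,m)$-private* if the following holds for all $u,u'$ that differ only at one player $i$, all $S\subseteq[n]\setminus\{i\}$ with $|S|\le m$, and all events $E$:
$$\Pr[\mathcal M(u)_S\in E]\le e^\varepsilon\Pr[\mathcal M(u')_S\in E]+\delta .$$

If $u,u'$ differ at no more than $g$ players, none of them in $S$, iteration gives
$$\Pr[\mathcal M(u)_S\in E]\le e^{g\varepsilon}\big(\Pr[\mathcal M(u')_S\in E]+g\delta\big).\tag{1}$$

We use two published results.

**Theorem 1** ([BS]). *Answer $T$ adaptively chosen vector queries of Euclidean sensitivity $\Delta$, adding independent $N(0,\sigma^2)$ noise to each entry. With $\rho=T\Delta^2/(2\sigma^2)$, the transcript is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.*

**Theorem 2** ([LL], see also [AA]). *Let $f$ be a bounded Lipschitz function on a Hilbert space, and let $\theta>0$. Then*
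$$g(x)=\sup_z\inf_y\Big\{f(y)+\frac{\|y-z\|^2}{4\theta}-\frac{\|x-z\|^2}{2\theta}\Big\}$$
*is differentiable, and its gradient is $(1/\theta)$-Lipschitz.*

Call $Z$ *$\nu$-subgaussian* if $\mathbb Ee^{tZ}\le e^{t^2\nu^2/2}$ for all real $t$. The next lemma lets us compare small probabilities without incurring an additive $\delta$.

**Lemma 1.** *Let $H\ge1$, and let the random variable $F$ take values in $[e^{-H},1]$. Write $\tilde{\mathbb E}Y=\mathbb E[FY]/\mathbb EF$.*

1. *For every positive $F'$, $\ \ln(\mathbb EF'/\mathbb EF)\ge\tilde{\mathbb E}\ln(F'/F)$.*
2. *If $Z$ is $\nu$-subgaussian, then $\tilde{\mathbb E}Z^2\le6H\nu^2$.*

*Proof.* Part 1 is Jensen's inequality. For part 2, use the standard bound $\mathbb Ee^{Z^2/4\nu^2}\le\sqrt2$ and the fact that $F/\mathbb EF\le e^H$. Jensen's inequality gives $\tilde{\mathbb E}Z^2/4\nu^2\le H+\ln\sqrt2$. ∎

## 3 Stability of Noisy No-Regret Dynamics

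In this section $A=\{0,1\}$ and $\gamma=1/n$. A state $x\in[0,1]^n$ lists each player's probability of action $1$. We use the normalized inner product and norms
$$\langle v,w\rangle=\frac1n\sum_jv_jw_j,\qquad\|v\|^2=\langle v,v\rangle,\qquad\|v\|_1=\frac1n\sum_j|v_j|\le\|v\|.$$
For a nonempty coalition $S$, let $\|v\|_S^2=|S|^{-1}\sum_{j\in S}v_j^2$.

Gradient dynamics with step size $\theta$ reach regret $O(\theta)$ in $\theta^{-2}$ rounds. The obvious estimate lets a perturbation grow by a factor $1+\theta$ per round, hence by $e^{1/\theta}$ overall. We will add noise that reduces the effective growth per round to $1+O(\theta^2)$.

### 3.1 Smoothing the Payoffs

Fix $\theta\in(0,1/4]$. Let
$$f_j(x)=\tfrac12\,\mathbb E_{a\sim x}\big[u_j(1,a_{-j})-u_j(0,a_{-j})\big],$$
where the actions are drawn independently. Extend $f_j$ to $\mathbb R^n$ by first applying $\operatorname{clip}$, the coordinatewise projection onto $[0,1]$. Then $|f_j|\le1/2$, and $f_j$ is $1$-Lipschitz for $\|\cdot\|_1$.

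**Lemma 2.** *There are functions $g_j$, determined by $u_j$, and $K_{jl}$, determined by $(u_j,u_l)$, with the following properties.*

1. *$|g_j-f_j|\le\theta$ and $|g_j|\le1/2$. The function $g_j$ is $1$-Lipschitz for $\|\cdot\|_1$, and $\nabla g_j$ is $(1/\theta)$-Lipschitz for $\|\cdot\|$.*
2. *$|K_{jl}|\le1$, and $|K_{jl}-\langle\nabla g_j,\nabla g_l\rangle|\le\theta^2$ on $[0,1]^n$.*
3. *$K_{jl}$ is $(2/\theta)$-Lipschitz for $\|\cdot\|$ and $\theta^{-4}$-Lipschitz for $\|\cdot\|_1$.*
4. *If $u_i$ is constant, then $g_i=K_{ij}=K_{ji}=0$ for all $j$.*

*Proof.* Obtain $g_j$ from $f_j$ by Theorem 2. Taking $y=x$ shows that $g_j\le f_j$. Taking $z=x$ shows that $g_j\ge\max\{f_j-\theta,-1/2\}$. The construction is monotone in $f_j$, and it commutes with translations and with adding constants. It therefore preserves Lipschitz constants in every norm. This proves part 1, and in particular $\|\nabla g_j\|\le1$.

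It follows that $G_{jl}=\langle\nabla g_j,\nabla g_l\rangle$ is bounded by $1$ and is $(2/\theta)$-Lipschitz for $\|\cdot\|$. Set
$$K_{jl}(x)=\inf_{z\in\mathbb R^n}\big\{G_{jl}(\operatorname{clip}(x+z))+\theta^{-4}\|z\|_1\big\}.$$
Parts 3 and 4 and the bound $|K_{jl}|\le1$ are immediate. For $x\in[0,1]^n$ we have $K_{jl}(x)\le G_{jl}(x)$ and $\|\operatorname{clip}(x+z)-x\|\le\sqrt{\|z\|_1}$. Part 2 now follows from $(2/\theta)\sqrt r\le\theta^2+\theta^{-4}r$. ∎

The passage from $G$ to $K$ matters. One player can move the state by about $n^{-1/2}$ in $\|\cdot\|$, but only by $1/n$ in $\|\cdot\|_1$.

### 3.2 Correlated Noise

Set
$$T=\lceil\theta^{-2}\rceil,\qquad H=m\ln(1/\theta),\qquad D=\lceil H\theta^{-6}\rceil,\qquad s=\theta^2/\sqrt H .$$
Note that $H\ge m\ge1$. The randomness $\omega$ of one round consists of $D$ uniform players $l_1,\dots,l_D$ and $D$ standard Gaussians $\xi_1,\dots,\xi_D$, all independent. With $\Pi$ the projection onto $[\theta,1-\theta]$, the update is
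$$\Psi(x,\omega)_j=\Pi\Big(x_j+\theta\Big[g_j(x)+\frac{s}{\sqrt D}\sum_{d=1}^DK_{jl_d}(x)\,\xi_d\Big]\Big).\tag{2}$$
Players whose payoffs react similarly to the state thus receive similar noise.

Fix a round $r<T$, a nonempty coalition $S$ with $|S|\le m$, and actions $a_S$. On $[\theta,1-\theta]^n$ define
$$Q_r(x)=\prod_{j\in S}x_j^{a_j}(1-x_j)^{1-a_j},\qquad Q_t(x)=\mathbb E_\omega\,Q_{t+1}(\Psi(x,\omega))\quad(0\le t<r).$$
So $Q_t(x)$ is the probability that $S$ draws $a_S$ in round $r$, given the state $x$ in round $t$. Every $Q_t$ takes values in $[e^{-H},1]$.

**Lemma 3 (Stability).** *There is an absolute constant $C$ such that, for all $t\le r$ and all $x,x'\in[\theta,1-\theta]^n$,*
$$|\ln Q_t(x')-\ln Q_t(x)|\le\frac m\theta\,\|x'-x\|_S+CH\theta^{-6}\|x'-x\|.$$

*Proof.* We prove the inequality by backward induction, with a coefficient $\Lambda_t$ in place of $CH\theta^{-6}$. At $t=r$ it holds with $\Lambda_r=0$.

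Let $x'=x+e$. Terms written $O(\|e\|^2)$ are bounded uniformly in $x$ and $\omega$, with constants that may depend on the parameters.

*Choosing a shift.* Define the linear map $J$ by $(Jv)_j=\langle\nabla g_j(x),v\rangle$. Then $(JJ^*v)_j=\frac1n\sum_lG_{jl}(x)v_l$. Put
$$h=(JJ^*+\theta^2I)^{-1}Je .$$
Since $\sigma/(\sigma^2+\theta^2)\le1/(2\theta)$ for every singular value $\sigma$, we have $\|h\|\le\|e\|/(2\theta)$. Moreover $\theta^2h=J(e-J^*h)$, and $e-J^*h=\theta^2(J^*J+\theta^2I)^{-1}e$ has norm at most $\|e\|$. Hence $|h_l|\le\theta^{-2}\|e\|$ for every $l$.

Let $W_j=(Je)_j-\frac1n\sum_lK_{jl}(x)h_l$. By Lemma 2, $|W_j-\theta^2h_j|\le\theta^2\|h\|$. Therefore
$$\|W\|\le\theta\|e\|,\qquad\max_j|W_j|\le(1+\theta/2)\|e\|.\tag{3}$$

Define $b\in\mathbb R^D$ by $b_d=h_{l_d}/(s\sqrt D)$. It does not depend on $\xi$, and its Euclidean length satisfies $|b|\le\|e\|/(s\theta^2)$. A Gaussian change of variables gives
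$$Q_t(x')=\mathbb E\Big[Q_{t+1}\big(\Psi(x',l,\xi-b)\big)\,\exp\big(b\cdot\xi-|b|^2/2\big)\Big].\tag{4}$$

*The remaining perturbation.* Let $e^+=\Psi(x',l,\xi-b)-\Psi(x,l,\xi)$. The projection $\Pi$ is $1$-Lipschitz, and both $\nabla g_j$ and $K_{jl}$ are Lipschitz. Thus
$$|e^+_j|\le|e_j|+\theta|W_j|+\theta|Z_j|+O(\|e\|^2),$$
where
$$Z_j=\Big[\frac1n\sum_lK_{jl}(x)h_l-\frac1D\sum_dK_{jl_d}(x)h_{l_d}\Big]+\frac s{\sqrt D}\sum_d\big(K_{jl_d}(x')-K_{jl_d}(x)\big)\xi_d .$$
The bracket is a centered average of $D$ independent terms, each bounded by $\theta^{-2}\|e\|$. Given the $l_d$, the last term is a centered Gaussian with standard deviation at most $2s\|e\|/\theta$. By Hoeffding's lemma, $Z_j$ is $\nu$-subgaussian with
$$\nu^2=\Big(\frac1{\theta^4D}+\frac{4s^2}{\theta^2}\Big)\|e\|^2\le\frac{5\theta^2}{H}\|e\|^2 .$$

Apply Lemma 1 with $F=Q_{t+1}(\Psi(x,l,\xi))$. Part 2 gives $\tilde{\mathbb E}Z_j^2\le(6\theta\|e\|)^2$ for every $j$. Together with (3), this yields
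$$\tilde{\mathbb E}\|e^+\|\le(1+7\theta^2)\|e\|+O(\|e\|^2),\qquad\tilde{\mathbb E}\|e^+\|_S\le\|e\|_S+3\theta\|e\|+O(\|e\|^2).$$
Part 2 also gives $\tilde{\mathbb E}|b\cdot\xi|\le\sqrt{6H}\,\|e\|/(s\theta^2)\le3H\theta^{-4}\|e\|$.

*The recursion.* By (4), part 1 of Lemma 1, and the induction hypothesis,
$$\ln\frac{Q_t(x')}{Q_t(x)}\ge-\frac m\theta\|e\|_S-\Big((1+7\theta^2)\Lambda_{t+1}+3m+3H\theta^{-4}\Big)\|e\|-O(\|e\|^2).$$
Subdividing the segment from $x$ to $x'$ into ever shorter pieces removes the quadratic term. Exchanging $x$ and $x'$ gives the reverse inequality. We may therefore take
$$\Lambda_t=(1+7\theta^2)\Lambda_{t+1}+6H\theta^{-4}.$$
There are at most $\theta^{-2}$ steps, so $\Lambda_t\le6\exp(7)H\theta^{-6}$. ∎

## 4 Equilibrium Computation with Bounded Collusion

### 4.1 Small Privacy Parameters

The mechanism runs the dynamics of Section 3 and samples from a random round. We keep the assumptions $k=2$ and $\gamma=1/n$.

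> **NRCorrelated**$(u_1,\dots,u_n)$
>
> PARAMS: $\theta\in(0,1/4]$ and $m$.
>
> LET: $X^0=(1/2,\dots,1/2)$.
>
> FOR $t=0,\dots,T-1$: draw a fresh $\omega$ and set $X^{t+1}=\Psi(X^t,\omega)$.
>
> LET: $r$ be uniform in $\{0,\dots,T-1\}$.
>
> OUTPUT: to each player $j$, independently, action $1$ with probability $X^r_j$.

**Theorem 3 (Privacy).** *NRCorrelated is $(\varepsilon',0,m)$-private for*
$$\varepsilon'=O\Big(\frac{m\ln(1/\theta)}{\theta^9n}\Big).$$

A player influences the others in two ways: through her coordinate of the state, and by being sampled as some $l_d$. We remove both influences one round at a time.

*Proof.* Fix $i$, a coalition $S\not\ni i$, actions $a_S$, and the round $r$. Let $u^0$ be $u$ with $u_i$ replaced by a constant function. Write $\Psi^0$ for the update under $u^0$, and let $Q_t$ be the functions of Section 3.2 for $u^0$. Write $x^\circ$ for $x$ with coordinate $i$ reset to $1/2$. By Lemma 2, $\Psi^0$ never moves coordinate $i$.

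Let $X^t$ be the process under $u$, and put $P_t=\mathbb E\,Q_t((X^t)^\circ)$. Then $P_0$ and $P_r$ are the probabilities of $a_S$ under $u^0$ and $u$ respectively. To compare $P_t$ with $P_{t+1}$, fix $X^t=x$ and consider
$$q_1=\mathbb E\,Q_{t+1}(\Psi^0(x^\circ,\omega)),\qquad q_2=\mathbb E\,Q_{t+1}(\Psi^0(x,\omega)^\circ),\qquad q_3=\mathbb E\,Q_{t+1}(\Psi(x,\omega)^\circ).$$
Averaging $q_1$ over $x$ gives $P_t$, and averaging $q_3$ gives $P_{t+1}$.

*From $q_1$ to $q_2$.* The two arguments of $Q_{t+1}$ agree in coordinate $i$. Since $\|x-x^\circ\|_1\le1/n$, Lemma 2 shows that they differ in coordinate $j\ne i$ by at most $\theta(1/n+|Z_j|)$, where $Z_j$ is $(s\theta^{-4}/n)$-subgaussian.

Apply Lemma 1 with either integrand as $F$. Under $\tilde{\mathbb E}$, the difference has expected size at most $4/(\theta n)$ in both $\|\cdot\|$ and $\|\cdot\|_S$. Lemma 3 then gives
$$|\ln(q_2/q_1)|=O\big(H\theta^{-7}/n\big).$$

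*From $q_2$ to $q_3$.* Outside coordinate $i$, the two updates differ only in the summands of (2) with $l_d=i$. Switch the $D$ summands from their $u^0$ versions to their $u$ versions, one at a time.

When switching summand $d$, condition on all pairs $(l_{d'},\xi_{d'})$ with $d'\ne d$. Let $q$ be the value that $Q_{t+1}$ takes if summand $d$ is omitted. In either version, including it moves each coordinate by at most
$$\theta s|\xi_d|/\sqrt D\le\theta^6|\xi_d|/H.$$
By Lemma 3, this changes $\ln Q_{t+1}$ by $O(|\xi_d|)$. So for every value of $l_d$, the average over $\xi_d$ lies in $[q/C_1,\,C_1q]$, for an absolute constant $C_1$.

The switch affects only the value $l_d=i$, which has probability $1/n$. It therefore changes the expectation by a factor of at most $1+C_1^2/n$ in either direction. Hence $|\ln(q_3/q_2)|\le C_1^2D/n$.

Summing over at most $\theta^{-2}$ rounds gives $|\ln(P_r/P_0)|=O(H\theta^{-9}/n)$. This bound survives averaging over $r$. Since $u^0$ does not depend on $u_i$, any two reports of player $i$ give probabilities whose log-ratio is at most twice as large. ∎

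**Theorem 4 (Computing CE).** *For two-action, $(1/n)$-sensitive games, there is an $(\varepsilon,0,m)$-private mechanism with error $O((m/\varepsilon n)^{1/10})$.*

*Proof.* Fix $j$, and let $v^t$ be the bracket in (2) in round $t$. Given the past, it has mean $g_j(X^t)$ and second moment at most $1/4+s^2\le1$. For $y\in[\theta,1-\theta]$,
$$(X_j^{t+1}-y)^2\le(X_j^t-y)^2-2\theta v^t(y-X_j^t)+\theta^2(v^t)^2 .$$
Taking expectations and summing gives
$$\mathbb E\big[g_j(X^r)(y-X_j^r)\big]\le\frac1{2\theta T}+\frac\theta2\le\theta .$$
Replacing $g_j$ by $f_j$ and $y$ by a point of $\{0,1\}$ raises the bound to at most $3\theta$. The gain from always playing $y$ is $2\,\mathbb E[f_j(X^r)(y-X_j^r)]\le6\theta$. The output is therefore a $12\theta$-CE.

Take $\theta=(C'm/\varepsilon n)^{1/10}$ for a large absolute constant $C'$. Since $\ln(1/\theta)\le1/\theta$, Theorem 3 gives the required privacy. If this $\theta$ exceeds $1/4$, output a fixed profile instead. ∎

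### 4.2 An Efficient Mechanism

**Theorem 5.** *Let $\gamma\ge1/n$ and $0\le\delta\le1/e$. For $k$-action, $\gamma$-sensitive games there is an $(\varepsilon,\delta,m)$-private mechanism with error at most*
$$\frac{7k^{3/2}\gamma\sqrt{n\Lambda}}{\varepsilon},\qquad\text{where }\Lambda=\min\Big\{\ln\frac1\delta,\ \ m\ln k+\ln\frac{\sqrt n}\varepsilon\Big\}.$$
*It uses $\operatorname{poly}(n,k)$ payoff evaluations, random draws and arithmetic operations.*

*Proof.* We first obtain joint privacy with parameters $(\varepsilon,e^{-\Lambda})$. Let $\sigma=3\gamma\sqrt{nkT\Lambda}/\varepsilon$, where $T\le n$ is the least positive integer that makes $\sigma\ge1$.

We use the stationary-distribution method of [BM] with projected gradient ascent [Z]. Each player $j$ keeps a $k\times k$ stochastic matrix $V_j$ and a distribution $x_j$ with $x_jV_j=x_j$. In each of $T$ rounds:

1. Draw a profile $a$ from the product of the $x_j$.
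2. For each $j$, form $\hat v_j=u_j(\cdot,a_{-j})+N(0,\sigma^2I)$.
3. Take a projected gradient step on $V_j$ in the direction $x_j\otimes\hat v_j$.

The output is a fresh draw from the strategies of a uniformly random round.

Let $V$ be the matrix of a deviation $\phi$. The conditional mean of the Frobenius product of $V-V_j$ with $x_j\otimes\hat v_j$ is that round's gain from $\phi$. The stochastic matrices have squared diameter at most $2k$, and the gradients have expected squared norm at most $k(1+\sigma^2)\le2k\sigma^2$. With the optimal fixed step size, the telescoping argument of Theorem 4 bounds the error by
$$2k\sigma/\sqrt T=6k^{3/2}\gamma\sqrt{n\Lambda}/\varepsilon .$$

For privacy, fix $i$ and condition on her random coins. Include the other players' sampled actions in the transcript. Given the transcript so far, changing $u_i$ affects the next vectors $(\hat v_j)_{j\ne i}$ only through $a_i$, so their sensitivity is at most $\gamma\sqrt{nk}$. Theorem 1 applies with $\rho=\varepsilon^2/(18\Lambda)$ and gives $(\varepsilon,e^{-\Lambda})$-privacy.

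If $\Lambda=\ln(1/\delta)$, we are done. Otherwise, with probability $p=n^{-1/2}$, replace the output by a uniform profile. This adds at most $p\le\gamma\sqrt n$ to the error. Each pattern $a_S$ receives a mass $\mu\ge pk^{-m}$ from the uniform component, and
$$e^{-\Lambda}=\varepsilon pk^{-m}\le(e^\varepsilon-1)\mu.$$
That mass absorbs the additive term for every pattern, so the mechanism is $(\varepsilon,0,m)$-private. ∎

### 4.3 A Lower Bound

**Theorem 6.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $\gamma\in(0,1]$, $0\le\delta\le\varepsilon/10$ and $L=\min\{m,\ln(\varepsilon/\delta)\}$. There is a two-action, $\gamma$-sensitive game, with at most two types per player, in which every $(\varepsilon,\delta,m)$-private mechanism whose output is always an $\alpha$-CCE has*
$$\alpha\ge c\min\big\{1,\ \gamma n,\ \gamma\sqrt{nL/\varepsilon}\big\}.$$

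The game has three layers. Blocks of *senders* play codewords. *Relays* respond to random signed combinations of all the codewords at once. Finally, each block has its own *readers*, whose payoffs decode that block's message from the relays' actions. The attacking coalition is the set of readers of one block.

The next lemma, proved in Appendix A, says that the decoding succeeds in every sufficiently accurate equilibrium.

**Lemma 4.** *For every $q\ge1$ there are $C,c'>0$ with the following property. Let $\operatorname{enc}:\{\pm1\}^\ell\to\{0,1\}^b$ have minimum distance at least $w$, where $\ell,w\ge1$ are integers, $b\le qw$ and $n\ge Cw$. For every $\gamma\in(0,1]$ there is an $n$-player, two-action, $\gamma$-sensitive game with $B\ge1$ blocks of $b$ senders, and $\ell$ readers per block. Each sender's type is a bit, and every other player has a single type.*

*Give block $\beta$ the types $\operatorname{enc}(x^\beta)$, for independent uniform messages $x^1,\dots,x^B$. Suppose that for each choice of messages, play follows an $\alpha$-CCE with $\alpha\le c'\min\{1,\gamma\sqrt{nw}\}$. Then a uniformly chosen reader $(\beta,j)$ plays $x^\beta_j$ with probability at least $15/16$.*

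*Proof of Theorem 6.* Take $q=2^{66}$, and let $n_0=C$ be the constant of Lemma 4. Put $W=\min\{L/\varepsilon,\ n/C\}\ge1$. We will choose a code with $W/64\le w\le W$ for which the conclusion of Lemma 4 contradicts privacy. The theorem follows.

If that conclusion holds, averaging lets us fix a block, and the messages of all other blocks, so that its readers have average error at most $1/16$. Let $P_x$ be the law of these readers' actions when the block has message $x$.

*Case 1: $\varepsilon W<16$.* Let $\ell=1$ and $w=\lfloor\min\{W,1/\varepsilon\}\rfloor$, and use the repetition code of length $w$. Let $p_+,p_-$ be the reader's two error probabilities, so that $p_++p_-\le1/8$. By (1),
$$1-p_+\le e\,(p_-+1/10).$$
This gives $1\le e(1/8+1/10)$, which is false.

*Case 2: $\varepsilon W\ge16$.* Let $\ell=\lfloor\varepsilon W\rfloor$ and $w=\lfloor\ell/(16\varepsilon)\rfloor$. Then $16\le\ell\le m$, $\ \delta\le\varepsilon e^{-\ell}$ and $\ell\le32w$.

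A Hamming ball of radius $w/2$ in $[q]^w$ has at most $2^wq^{w/2}$ points. Greedy selection therefore finds $2^{32w}\ge2^\ell$ words at pairwise distance at least $w/2$. Writing each symbol as a unit vector gives a binary code of length $qw$ with all distances in $[w,2w]$.

Let $E_x$ be the event that the readers' actions differ from $x$ in at most $\ell/8$ places. Markov's inequality gives $\mathbb E_xP_x(E_x)\ge1/2$. For any fixed $x_0$, Hoeffding's inequality gives $\mathbb E_xP_{x_0}(E_x)\le e^{-\ell/4}$. Applying (1) with $g=2w$,
$$\frac12\le e^{\ell/8}\big(e^{-\ell/4}+2w\delta\big)\le2e^{-\ell/8}\le2e^{-2},$$
which is again false. ∎

Let $\alpha^*$ denote the infimum of the errors of $(\varepsilon,\delta,m)$-private mechanisms for the class of all two-action, $\gamma$-sensitive games. Theorems 4–6 give the following for $n\ge n_0$.

**Corollary 1.** *For $\gamma=1/n$ and $\delta=0$, there are absolute constants $c,C>0$ such that*
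$$c\min\{1,(m/\varepsilon n)^{1/2}\}\le\alpha^*\le C(m/\varepsilon n)^{1/10}.$$
*In particular, $\alpha^*\to0$ if and only if $m=o(\varepsilon n)$.*

**Corollary 2.** *Fix $\varepsilon$, and let $1/n\le\gamma\le1$ and $0\le\delta\le\varepsilon/10$. If $m\ge\ln n$ or $\delta\ge e^{-m}$, then*
$$\alpha^*=\Theta\Big(\min\Big\{1,\ \gamma\sqrt{n\min\{m,\ln(1/\delta)\}}\Big\}\Big).$$

## A Proof of Lemma 4

In this appendix $|\cdot|$ is the ordinary Euclidean norm. Set $\kappa=1/100$. We choose a large constant $M$, and then a large integer $P$ so that $\Delta=2M/P\le1$ is small. Both choices are specified in Claim 2.

Let $R=C_0Bw$ for a large integer $C_0=C_0(q)$. Put $C=2q+C_0P$ and $B=\lfloor n/(Cw)\rfloor$. The game has $Bb$ senders, $RP$ relays and $B\ell$ readers. Since $\ell\le b\le qw$, these total at most $n$. Any remaining players have constant payoffs and affect nobody.

**The matrix.** Let $\Phi$ be a random sign matrix with $R$ rows and one column for each pair $(\beta,x)\in[B]\times\{\pm1\}^\ell$. By [BDDW], a random $R\times N$ sign matrix with $R\ge C_\kappa d\ln(eN/d)$ satisfies, with probability at least $3/4$,
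$$(1-\kappa)|v|^2\le|\Phi v|^2/R\le(1+\kappa)|v|^2\tag{5}$$
for all $v$ with at most $d$ nonzero entries. For large $C_0$ this applies with $d=2B$.

Given the messages, let $v^*$ equal $B^{-1/2}$ at each index $(\beta,x^\beta)$ and $0$ elsewhere. Let $z^*=\Phi v^*$. Over the choice of $\Phi$, each $z_r^*$ has fourth moment at most $3$. By Markov's inequality we can fix a $\Phi$ that satisfies (5) and for which the average of $(z_r^*)^4$, over rows and messages, is at most $12$.

**The payoffs.** Let $\psi$ be clipping to $[-1,1]$, and let $\lambda=\min\{1,\gamma w\sqrt B/2\}$.

A *sender* receives $1$ for playing her type and $0$ otherwise. From the senders' actions $a^1,\dots,a^B$, define
$$v_{\beta,x}=B^{-1/2}\max\Big\{0,\ 1-\frac{2\operatorname{dist}(a^\beta,\operatorname{enc}(x))}w\Big\},\qquad z=\Phi v .$$
Each block contributes at most one nonzero entry to $v$. So one sender changes each $z_r$ by at most $4/(w\sqrt B)$.

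*Relay* $(r,p)\in[R]\times[P]$ plays $a_{r,p}\in\{\pm1\}$. With $\tau_p=-M+(p-\frac12)\Delta$, she receives
$$\tfrac12+\tfrac\lambda2\,a_{r,p}\,\psi(z_r-\tau_p).$$
From the relays' actions, define $y_r=\frac\Delta2\sum_pa_{r,p}$ and $\Gamma=\sqrt B\,\Phi^{\mathsf T}y/R$.

*Reader* $(\beta,j)$ plays $a_{\beta,j}\in\{\pm1\}$ and receives
$$\tfrac12+\tfrac\lambda2\,a_{\beta,j}\,\psi\Big(2\max_{x:\,x_j=1}\Gamma_{\beta,x}-2\max_{x:\,x_j=-1}\Gamma_{\beta,x}\Big).$$

All payoffs lie in $[0,1]$. Relays have sensitivity at most $2\lambda/(w\sqrt B)\le\gamma$. Readers have sensitivity at most $2\lambda\Delta\sqrt B/R\le\gamma$.

Put $\rho=\alpha/\lambda\ge\alpha$. Since $B\ge n/(2Cw)$, we can make $\rho$ smaller than any given constant by choosing $c'$ small.

**Claim 1.** *For every choice of messages, $\mathbb E|z-z^*|^2/R\le8q\rho$.*

*Proof.* Each sender plays the wrong bit with probability at most $\alpha$. A block with $t$ wrong bits contributes at most $(2t/w)^2/B$ to $|v-v^*|^2$ if $t<w/2$, and at most $2/B$ otherwise. In both cases the contribution is at most $4t/(wB)$. Thus $\mathbb E|v-v^*|^2\le4q\alpha$, and (5) gives the claim. ∎

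**Claim 2.** *For suitable $M$ and $P$ and small enough $\rho$, we have $\mathbb E|y-z^*|^2/R\le\kappa^2$, where the expectation includes the messages.*

*Proof.* Fix the messages and a row $r$. Relay $(r,p)$ may deviate to the constant action $a^*=\operatorname{sign}(z_r^*-\tau_p)$, so
$$\mathbb E[(a^*-a_{r,p})\psi(z_r-\tau_p)]\le2\rho.$$
For all but at most one $p$ we have $|z_r^*-\tau_p|\ge\Delta/2$. For these $p$, replacing $z_r$ by $z_r^*$ gives
$$\Delta\Pr[a_{r,p}\ne a^*]\le2\rho+2\,\mathbb E|z_r-z_r^*| .$$

Let $\bar z_r$ be $z_r^*$ clipped to $[-M,M]$. If every relay of the row played her $a^*$, then $y_r$ would be within $\Delta/2$ of $\bar z_r$. Each relay who does not moves $y_r$ by $\Delta$. Hence
$$\mathbb E|y_r-\bar z_r|\le\tfrac32\Delta+2P\big(\rho+\mathbb E|z_r-z_r^*|\big).$$
Also $|y_r-\bar z_r|\le2M$ and $(\bar z_r-z_r^*)^2\le(z_r^*)^4/M^2$. Averaging over rows and messages and using Claim 1,
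$$\mathbb E|y-z^*|^2/R\le\frac{24}{M^2}+6M\Delta+8MP\big(\rho+\sqrt{8q\rho}\big).$$
Choose $M$, then $P$, then the bound on $\rho$, so that each term is at most $\kappa^2/3$. ∎

Call a block $\beta$ *bad* if $|\Gamma_{\beta,x}-\mathbf 1[x=x^\beta]|>1/4$ for some $x$.

**Claim 3.** *The expected fraction of bad blocks is at most $96\kappa^2$.*

*Proof.* Let $I$ consist of the support of $v^*$ and one offending index from each bad block. Then $|I|\le2B$. By (5), the matrix $\Phi_I^{\mathsf T}\Phi_I/R$ is within $\kappa$ of the identity in operator norm. Therefore
$$\big|(\Phi^{\mathsf T}y/R-v^*)_I\big|\le\kappa+\sqrt{2/R}\,|y-z^*| .$$
Each bad block contributes at least $1/(16B)$ to the square of the left side. By Claim 2, the square of the right side has expectation at most $6\kappa^2$. ∎

If block $\beta$ is not bad, the clipped term in the payoff of reader $(\beta,j)$ equals $x_j^\beta$. Consider her deviation to the constant action $x_j^\beta$. When her recommendation is wrong, this deviation gains $\lambda$ if the block is not bad, and loses at most $\lambda$ if it is bad. The CCE condition therefore gives
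$$\Pr[a_{\beta,j}\ne x_j^\beta]\le\rho+2\Pr[\beta\text{ is bad}].$$
By Claim 3, the average error over readers and messages is at most $\rho+192\kappa^2$. This is at most $1/16$ for small $\rho$. ∎
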